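# Phase retrieval for wavelet transforms without spurious critical points

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the reconstruction of a signal from the modulus of its wavelet transform by non-convex optimization. Waldspurger proved that a modified version of her auxiliary-wavelet objective has no spurious critical point. Her theorem concerns Cauchy wavelets, noiseless data, non-vanishing coefficients, and the limit of a vanishing penalty.

We remove these four restrictions for another modification of that objective. If the auxiliary wavelets are shifted far enough, it is coercive and has exactly one critical point. This holds for Morlet, Cauchy, Laplacian and Gammatone wavelets.

We then show that gradient descent can follow this critical point while the shift is undone. For any signal subjected to a small random perturbation, this gives a reconstruction in polynomial time, with polynomial amplification of the noise. By contrast, the unmodified objective can have at least $c\sqrt N$ spurious local minima for signals of length $N$.

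## I. Introduction

The scalogram of a signal is the modulus of its wavelet transform. Sounds are often edited in this representation and must then be resynthesized from it. This phase retrieval problem is usually attacked by non-convex optimization, which may stop at a wrong local minimum.

Global guarantees for non-convex methods mostly require random measurements, such as Gaussian vectors [16] or random masks [5]. Wavelet measurements are deterministic. Uniqueness, explicit reconstruction and local stability are known for Cauchy wavelets, whose transform is holomorphic [2, 12]. For other wavelets, the literature mainly addresses uniqueness [1, 7, 11].

Waldspurger [17] rewrote the problem with two families of auxiliary wavelets, shifted towards low and high frequencies by a parameter $r$. She derived an objective function with a penalty parameter $\lambda$. In her experiments with Morlet wavelets, local minima become rarer as $r$ decreases. Her Theorem IV.5 supports this observation in one case: Cauchy wavelets, one value of $r$, no noise, no vanishing auxiliary coefficient, and $\lambda\to0^+$. It states that, after half of the penalty terms are deleted, every critical point gives the true signal up to an affine map. This does not by itself imply convergence, because the limiting objective can be driven to zero from any point by rescaling.

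This article proves the following for a class of wavelets that includes the Morlet, Cauchy, Laplacian and Gammatone families.

- For every signal, every $\lambda>0$ and noisy data, a modified objective is coercive and has a single critical point when $r$ is small. Without noise, this point gives the signal up to a global phase (Theorem III.1).
- Under a regularity condition, gradient descent with $r$ increasing from $0$ to $1$ recovers the signal in polynomial time, with polynomial stability (Theorem IV.2). A small random perturbation of any signal is regular with high probability.
- Both the modification and the restriction on $r$ matter: without either one, many local minima can appear (Section V).

To our knowledge, these are the first guarantees of this kind for Morlet wavelets. Our modification differs from the one in [17], so Theorem IV.5 of that article is not formally a special case. The polynomial exponents that we obtain are very large.

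Section II fixes the setting. Section III studies the critical points, Section IV the algorithm, and Section V the cases where local minima exist. Three proofs are deferred to the appendices.

## II. Definitions and assumptions

Signals have length $N\ge4$, and $n=\lfloor N/2\rfloor$. We use the normalization
$$\hat f[k]=\frac1N\sum_{l=0}^{N-1}f[l]e^{-2\pi ikl/N},\qquad \|f\|^2=\sum_k|\hat f[k]|^2,\qquad \widehat{f\star g}=\hat f\hat g .$$
The unknown $f$ belongs to the space $\mathcal A$ of signals with spectrum in $\{1,\dots,n\}$. For a fixed $a>1$, the wavelets are
$$\hat\psi_j[k]=\hat\psi(a^jk/N),\qquad 0\le j\le J,$$
where $J_0\le J\le N$ and $J_0$ is fixed. We make two assumptions.

**(H1)** We have $\hat\psi(\omega)=\omega^b\varphi(\omega)$, where $b>0$ and $\varphi$ is analytic and zero-free on $[0,\infty)$. Moreover, $|\hat\psi(\omega)|+\omega|\hat\psi'(\omega)|=O(1/\omega)$ at infinity.

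The ratios $\mu_j(\omega)=\hat\psi(a^j\omega)/\hat\psi(\omega)$ are then holomorphic near $[0,1/2]$. We write $\mu^*(\omega)=\overline{\mu(\bar\omega)}$, and likewise in several variables. The function
$$\Pi_j(\xi,\omega_1,\omega_2)=\frac{\mu_j(\omega_1+\xi)\mu_j^*(\omega_2)-\mu_j(\omega_1)\mu_j^*(\omega_2-\xi)}{\xi}$$
extends holomorphically to $\xi=0$.

**(H2)** If $0\le\omega_1\le\omega_2\le1/2$, $\omega_2>0$ and $0\le\xi\le\omega_2-\omega_1$, then $\Pi_j(\xi,\omega_1,\omega_2)\ne0$ for some $1\le j\le J_0$.

This says that the wavelets distinguish two pairs of frequencies that have the same difference.

**Lemma II.1.** *For all $a>1$ and $b,c>0$, the following wavelets and their dilates satisfy (H1) and (H2).*

| Family | $\hat\psi(\omega)$ | $J_0$ |
|---|---|---|
| Cauchy | $\omega^be^{-c\omega}$ | 1 |
| Laplacian | $\omega^2e^{1-\omega^2}$ | 1 |
| Morlet | $e^{-c(\omega-1)^2}-e^{-c}e^{-c\omega^2}$ | 2 |
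| Gammatone | $\omega(c+i(\omega-1))^{-\nu}$, integer $\nu\ge2$ | 4 |

The proof is in Appendix A.

The data are real signals $G_0,\dots,G_J$. The amount of noise is
$$\varepsilon=\Big(\sum_j\big\|G_j-|f\star\psi_j|^2\big\|^2\Big)^{1/2}.$$
Let $s$ and $t$ be the lowest and highest frequencies of $f\ne0$, and let $d=t-s$. Since $2d<N$, the products below involve no aliasing.

**Lemma II.2.** *Noiseless data determine $s$ and $t$.*

*Proof.* The highest frequency of $G_0$ is $d$, and $\hat G_j[-d]/\hat G_0[-d]=\mu_j(s/N)\mu_j^*(t/N)$. If $(s,t)$ and $(s+m,t+m)$ gave the same ratios for some $m\geq1$, all the $\Pi_j(m/N,s/N,(t+m)/N)$ would vanish. This contradicts (H2). ∎

We therefore treat $s$ and $t$ as known. If $d=0$, only an amplitude remains to be read from $G_0$, so we assume $d\ge1$ in Sections III and IV.

## III. Reformulation of the phase retrieval problem

### A. Auxiliary wavelets and objective function

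For $r\in(0,1]$, define
$$\hat\psi_j^{low}[k]=r^{k-s}\hat\psi_j[k],\qquad \hat\psi_j^{high}[k]=r^{t-k}\hat\psi_j[k].$$
Let $\hat Q_j[m]=r^{d+m}\hat G_j[m]$ for $|m|\le d$, the other coefficients being zero. Without noise, expanding the product gives $(f\star\psi_j^{low})\overline{(f\star\psi_j^{high})}=Q_j$. This is the identity of [17, Theorem IV.1], renormalized and with the same $r$ at all scales.

Our main modification is to use two copies $u,v$ of the unknown signal:
$$\mathrm{obj}_r=\sum_{j=0}^J\big\|h_j^{low}\overline{h_j^{high}}-Q_j\big\|^2+\lambda\sum_{j=0}^J\Big(\|u\star\psi_j^{low}-h_j^{low}\|^2+\|v\star\psi_j^{high}-h_j^{high}\|^2\Big).\tag{1}$$
All the variables have spectrum in $\{s,\dots,t\}$. In place of the constraint between neighboring scales used in [17], we fix one coefficient of each variable:
$$\hat u[s]=1,\quad \hat h_j^{low}[s]=\hat\psi_j[s],\quad \hat v[t]=\beta,\quad \hat h_j^{high}[t]=\beta\hat\psi_j[t],\qquad \beta=\frac{\hat G_0[d]}{\overline{\hat\psi_0[s]}\hat\psi_0[t]}.\tag{2}$$
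Without noise, $\beta=\overline{\hat f[s]}\hat f[t]\neq0$. The signal associated with a point is
$$\tilde f=(\|v\|/\|u\|)^{1/2}\,u .$$

### B. Graded coordinates

For $0\le m\le d$, set
$$u_m=r^m\hat u[s+m],\quad v_m=r^m\overline{\hat v[t-m]},\quad p_{j,m}=\hat h_j^{low}[s+m],\quad q_{j,m}=\overline{\hat h_j^{high}[t-m]}.$$
The free variable is $w=(w_1,\dots,w_d)$, with blocks $w_m=(u_m,v_m,(p_{j,m})_j,(q_{j,m})_j)$. For $1\le m\le2d$, define
$$F_m(w)=\Big(\sum_{k+l=m}p_{j,k}q_{j,l},\ \ \sqrt\lambda\,(\hat\psi_j[s+m]u_m-p_{j,m}),\ \ \sqrt\lambda\,(\overline{\hat\psi_j[t-m]}v_m-q_{j,m})\Big)_j ,$$
where the last two entries are zero if $m>d$. Let $\mathbf y_m=(\hat G_j[m-d],0,0)_j$, and let $S_r$ multiply the $m$-th block of a vector by $r^m$. Up to an additive constant, (1) equals
$$\Phi_r(w)=\|F(w)-S_r\mathbf y\|^2 .$$
The map $F$ does not depend on $r$, and
$$F(S_\tau w)=S_\tau F(w)\qquad(\tau\ge0).\tag{3}$$

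Write $F(w)=Lw+B(w,w)$, where $L$ acts block by block and $B$ is symmetric and bilinear. Let $\|w\|_1=\sum_m|w_m|$ be the sum of the Euclidean norms of the blocks. From $|B(w,w')_m|\le\frac12\sum_{k+l=m}|w_k||w'_l|$, we get
$$\|B(w,w')\|\le\tfrac12\|w\|_1\|w'\|,\qquad \max_m|B(w,w)_m|\le\tfrac12\|w\|^2.\tag{4}$$

If $\beta\ne0$, then $L$ is injective. Indeed, $(Lw)_m=0$ expresses $p_{j,m}$ and $q_{j,m}$ as multiples of $u_m$ and $v_m$, and implies
$$\bar\beta\,\hat\psi_j[s+m]\overline{\hat\psi_j[t]}\,u_m+\hat\psi_j[s]\overline{\hat\psi_j[t-m]}\,v_m=0\quad\text{for all }j.$$
The determinant of equations $0$ and $j$ is a non-zero multiple of $\Pi_j(m/N,s/N,t/N)$, so (H2) gives $w_m=0$. We denote by $\sigma_0>0$ the smallest singular value of $L$.

Working inwards from the extreme lags of an autocorrelation is a classical idea [9], as is exponential weighting [13]. We use them here to locate critical points.

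### C. Analysis of the critical points

**Theorem III.1.** *Assume (H1) and (H2). Let $\lambda>0$, and let the data be arbitrary, with $\beta\ne0$. Then $\Phi_r$ is coercive for every $r$. If*
$$0<r\le r_0:=\min\Big(1,\frac{\sigma_0^2}{5N\|\mathbf y\|}\Big),$$
*then $\Phi_r$ has exactly one critical point. Its Hessian there is positive definite, and the gradient flow converges to it from every initialization. Without noise, the associated signal is $f$, up to a global phase.*

*Proof.* Let $\Sigma_m=\sum_{k\le m}|w_k|$. The block $B(w,w)_m$ involves only $w_1,\dots,w_{m-1}$, so
$$\sigma_0\Sigma_m\le\|F(w)\|_1+\tfrac12\Sigma_{m-1}^2 .$$
By induction on $m$, this proves coercivity, and also that
$$\|F(w)\|_1\le\sigma_0^2/5\quad\Longrightarrow\quad\|w\|_1\le2\sigma_0/5.\tag{5}$$

Let $w$ be a critical point, with residual $R=F(w)-S_r\mathbf y$. The derivative of $\Phi_r(S_\tau w)$ vanishes at $\tau=1$. By (3), this means $\operatorname{Re}\sum_m m\langle R_m,F_m(w)\rangle=0$. Hence
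$$\sum_m m|F_m(w)|^2+\sum_m m|R_m|^2=\sum_m m\,r^{2m}|\mathbf y_m|^2\le 2d\,r^2\|\mathbf y\|^2 .$$
By Cauchy–Schwarz, both $\|F(w)\|_1$ and $\|R\|_1$ are at most $Nr\|\mathbf y\|\le\sigma_0^2/5$. By (5), every critical point lies in the convex set $\{\|w\|_1\le2\sigma_0/5\}$. On this set, (4) gives $\|F'(w)e\|\ge\frac35\sigma_0\|e\|$ for all $e$.

Now let $w$ and $w+e$ be critical points, with residuals $R$ and $R'$. Since $F$ is quadratic, $\Delta:=R'-R=F'(w+e/2)e$. Criticality in the direction $e$ reads
$$\operatorname{Re}\langle R,\Delta-B(e,e)\rangle=0=\operatorname{Re}\langle R',\Delta+B(e,e)\rangle .$$
Subtracting gives
$$\|F'(w+e/2)e\|^2=-\operatorname{Re}\langle R+R',B(e,e)\rangle.\tag{6}$$
The left side is at least $\frac9{25}\sigma_0^2\|e\|^2$. By (4), the right side is at most $\frac15\sigma_0^2\|e\|^2$. Thus $e=0$.

The same bounds show that the second-order term $\|F'(w)e\|^2+2\operatorname{Re}\langle R,B(e,e)\rangle$ is positive definite. By coercivity, a minimizer exists and gradient trajectories are bounded. Their limit points are critical, so they converge to the minimizer.

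Without noise, take $u=f/\hat f[s]$, $v=\overline{\hat f[s]}f$, $h_j^{low}=u\star\psi_j^{low}$ and $h_j^{high}=v\star\psi_j^{high}$. This point satisfies (2), and (1) vanishes there. It is therefore the critical point, and its associated signal is $f\,|\hat f[s]|/\hat f[s]$. ∎

## IV. Description of the algorithm

### A. Organization and guarantee

Recovering $\hat u[s+m]$ from $u_m$ multiplies errors by $r^{-m}$. For a stable reconstruction, we must therefore return to $r=1$. We do so by continuation, in the spirit of graduated non-convexity [3]. Throughout this section, $s=1$ and $t=n$.

**Algorithm 1.** The input consists of the data, a step size $\tau$ and integers $K,K'$.

1. Set $w=0$.
2. For $k=1,\dots,K$, replace $w$ by $w-\tau\nabla\Phi_{k/K}(w)$.
3. Repeat $K'$ times: replace $w$ by $w-\tau\nabla\Phi_1(w)$.
4. Return the signal $\tilde f$ associated with $w$ at $r=1$.

With the FFT, each gradient costs $O(JN\log N)$ arithmetic operations.

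To state the guarantee, define
$$U(z)=\sum_{m=0}^d\hat\psi_0[1+m]\hat f[1+m]z^m,\qquad V(z)=z^d\,\overline{U(1/\bar z)}.$$
For $M\ge N$, we call $f$ **$M$-regular** if $\|f\|\le M$ and the following conditions hold.

- **(R1)** $|U|\ge1/M$ and $|V|\ge1/M$ on the circles $|z|=e^{-k/N}$, for $k=0,1,2,\dots$
- **(R2)** $|U|+|V|\ge1/M$ on the closed unit disc.

Regularity is typical in the sense of smoothed analysis [14].

**Proposition IV.1.** *Let $f=f_0+f_1$, where $f_0\in\mathcal A$ is arbitrary with $\|f_0\|\le1$, and $f_1\in\mathcal A$ is random. Suppose that the $\hat f_1[k]$, $1\le k\le n$, are independent centered circular Gaussians. Suppose that their variances are at most $1$, and at least $\varsigma^2>0$ for $k=1$ and $k=n$. Then, for $\delta\in(0,1)$, the signal $f$ is $(N/(\varsigma\delta))^C$-regular with probability at least $1-\delta$. The constant $C$ depends only on $\psi$.*

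The proof is in Appendix B. The Gaussian test signals of [17] correspond to $f_0=0$ and $\varsigma=N^{-1/2}$.

**Theorem IV.2.** *Assume (H1) and (H2), and let $\lambda>0$. There is a constant $C=C(\psi,a,J_0,\lambda)$ such that the following holds whenever $f$ is $M$-regular and $\varepsilon\le M^{-C}$.*

1. *The threshold of Theorem III.1 satisfies $r_0\ge M^{-C}$.*
2. *For every $r\in(0,1]$, the set $\{\Phi_r\le M^{-C}\}$ contains exactly one critical point, which is the global minimizer.*
3. *Let $\delta\in(0,1)$. With parameters depending only on $M$, $\delta$ and the fixed quantities $\psi,a,J_0,\lambda$, Algorithm 1 makes at most $M^C\log(2/\delta)$ gradient steps and returns $\tilde f$ with*
$$\min_{\phi\in\mathbb R}\|\tilde f-e^{i\phi}f\|\le M^C\varepsilon+\delta .$$

In the rest of this section, $\lesssim$ denotes an inequality up to a factor $M^C$, with $C$ depending only on $\psi,a,J_0,\lambda$.

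### B. Conditioning along the path

The main difficulty is to bound the inverse of the Jacobian at the true signal uniformly in $r$. Back-substitution in the triangular system would only give a bound that is exponential in $N$.

For a polynomial $P=\sum_mP[m]z^m$, let $\|P\|$ be its norm in $L^2$ of the unit circle, and let $P_r(z)=P(rz)$. Set $\omega_1=1/N$, $\omega_2=n/N$, and
$$D_jP=\sum_m\mu_j(\omega_1+m/N)P[m]z^m,\qquad E_jP=\sum_m\mu_j^*(\omega_2-m/N)P[m]z^m .$$
For $j\le J_0$ and a small fixed $\kappa$, these operators are uniformly bounded on polynomials of degree at most $d+2\kappa N$.

**Proposition IV.3.** *Let $f$ be $M$-regular and $r\in(0,1]$. Let $X,Y$ be polynomials of degree at most $d$ that vanish at $0$, and set*
$$Z_j=D_jX\cdot E_jV_r+D_jU_r\cdot E_jY .$$
*Then $\|X\|+\|Y\|\lesssim\max_{0\le j\le J_0}\|Z_j\|$.*

Scale $0$ will show that $(X,Y)$ is close to $(\gamma U_r,-\gamma V_r)$ for some function $\gamma$. The other scales then control $\gamma$, through the following estimate, proved in Appendix C.

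**Lemma IV.4.** *There are constants $\kappa\in(0,1/4]$ and $C$, depending only on $\psi,a,J_0$, with the following property. Let $M\geq N$. Let $P_1,P_2$ be polynomials of degree at most $\kappa N$, with $1/M\le|P_1|,|P_2|\le M$ on the unit circle. Let $\gamma$ be a polynomial of degree at most $d+\kappa N$, with $\gamma(0)=0$. Then*
$$\|\gamma\|\le M^C\max_{1\le j\le J_0}\big\|D_j(\gamma P_1)\cdot E_jP_2-D_jP_1\cdot E_j(\gamma P_2)\big\| .$$

*Proof of Proposition IV.3.* Normalize $\|X\|+\|Y\|=1$, and let $\rho=\max_{j\le J_0}\|Z_j\|$.

We use the corona theorem with bounds [6], [8, Chapter VIII]. It states that, if $g_1,g_2$ are holomorphic in the unit disc and $\delta\le|g_1|+|g_2|\le1$, then $A_1g_1+A_2g_2=1$ for some holomorphic $A_1,A_2$ bounded by $C\delta^{-C}$, where $C$ is absolute. By (R2), we obtain $A_1U+A_2V=1$ with $\|A_1\|_\infty,\|A_2\|_\infty\lesssim1$.

If bounded functions $b_1,b_2$ satisfy $b_1U_r+b_2V_r=1$ on the unit circle, then, because $Z_0=XV_r+U_rY$,
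$$(b_1X-b_2Y)U_r=X-b_2Z_0,\qquad (b_1X-b_2Y)V_r=-Y+b_1Z_0.\tag{7}$$

*Step 1: $r=1$.* On the circle, $\bar U=z^{-d}V$ and $\bar V=z^{-d}U$. We may thus take $(b_1,b_2)$ equal to $(A_1,A_2)$ or to $z^{-d}(\bar A_2,\bar A_1)$. Call $\gamma_+$ and $\gamma_-$ the two resulting functions $b_1X-b_2Y$. The first has only positive frequencies and the second only non-positive ones. By orthogonality, (7) and (R1),
$$\|\gamma_+\|\le\|\gamma_+-\gamma_-\|\lesssim\rho .$$
Using (7) again, we get $1\lesssim\rho$.

*Step 2: $r=e^{-k/N}$ with $r^N\le M^{-K_0}$.* Here $K_0$ is a large constant, on which the implicit exponents below do not depend.

Truncate the Taylor series of $U_r,V_r,(A_1)_r,(A_2)_r$ at degree $\kappa N$, and call the results $P_1,P_2,\tilde A_1,\tilde A_2$. On the unit circle, the truncation errors are
$$\lesssim r^{\kappa N}/(1-r)\lesssim M^{-\kappa K_0}.$$
For large $K_0$, (R1) gives $1/(2M)\le|P_i|\lesssim1$ on the circle.

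Let $\gamma=\tilde A_1X-\tilde A_2Y$ and $\rho'=\rho+M^{-\kappa K_0}$. By (7),
$$\|\gamma P_1-X\|+\|\gamma P_2+Y\|\lesssim\rho' .$$
The $j$-th polynomial on the right side of Lemma IV.4 therefore differs from $Z_j$ by $\lesssim\rho'$ in norm. The lemma, applied with a fixed power of $M$, yields $\|\gamma\|\lesssim\rho'$. Hence $1\lesssim\rho+M^{-\kappa K_0}$. We fix $K_0$ large enough to absorb the last term.

*Step 3: the other radii.* Suppose that the estimate holds at some $r'\ge r$. The substitution $z\mapsto(r'/r)z$ does not decrease $\|X\|+\|Y\|$, and multiplies each $\|Z_j\|$ by at most $(r'/r)^N$. So the estimate holds at $r$ with this additional factor.

Taking $r'=1$ covers the range $r^N\ge M^{-K_0}$. Together with Step 2, this covers all the radii $e^{-k/N}$. Every other radius follows at the cost of a factor $e$. ∎

### C. Proof of Theorem IV.2

*The reference path.* Letting $k\to\infty$ in (R1) gives $|U(0)|,|V(0)|\ge1/M$. Hence $\theta=\beta/(\overline{\hat f[1]}\hat f[n])$ satisfies $|\theta-1|\le M^2\varepsilon\le1/2$.

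Consider $u=f/\hat f[1]$ and $v=\beta f/\hat f[n]$, with $h_j^{low}=u\star\psi_j^{low}$ and $h_j^{high}=v\star\psi_j^{high}$. This point satisfies (2). Its coordinates at parameter $r$ are $S_rw^*$, for a fixed $w^*$. The vector $F(w^*)$ is $\bar\theta$ times the noiseless value of $\mathbf y$.

At this point, the polynomials $\sum_{m\geq0}p_{j,m}z^m$ and $\sum_{m\geq0}q_{j,m}z^m$ equal $c_1D_jU_r$ and $c_2E_jV_r$, for constants with $|c_i|^{\pm1}\lesssim1$. Let $e$ be a direction, let $\dot p_j,\dot q_j$ be the corresponding variations of these polynomials, and let $\rho=\|F'(S_rw^*)e\|$. The penalty entries of $F$ give
$$\|\dot p_j-D_j\dot p_0\|+\|\dot q_j-E_j\dot q_0\|\lesssim\rho\qquad(j\le J_0).$$
The product entries then give $\|Z_j\|\lesssim\rho$ for $X=\dot p_0/c_1$ and $Y=\dot q_0/c_2$. Proposition IV.3 yields $\|\dot p_0\|+\|\dot q_0\|\lesssim\rho$. Since $|\hat\psi_0[k]|^{-1}\lesssim1$ for $1\le k\le n$, the penalty entries bound all the other components of $e$ in the same way.

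There is therefore $\sigma=M^{-C_0}$ such that, for all $r\in[0,1]$,
$$\begin{gathered}\sigma\|e\|\le\|F'(S_rw^*)e\|\le\|e\|/\sigma,\qquad \|B(e,e')\|\le\|e\|\|e'\|/\sigma,\\ \|F(S_rw^*)-S_r\mathbf y\|\le\varepsilon/\sigma,\qquad\|\partial_rS_rw^*\|\le1/\sigma.\end{gathered}\tag{8}$$
The case $r=0$ follows by continuity. We take the constant $C$ of the theorem large compared with $C_0$.

*Part 1.* At $r=0$, (8) gives $\sigma_0\ge\sigma$. Moreover, $\|\mathbf y\|\lesssim1$.

*Part 2.* Let $\eta=M^{-C/2}$, so that $\varepsilon/\sigma\le\eta<\sigma^3/16$. By (8), the set $\{\Phi_r\le\eta^2\}$ is not empty. Let $w$ belong to it, and put $e=w-S_rw^*$. For $0\le\alpha\le1$, (3) and (8) give
$$\sigma\|S_\alpha e\|-\|S_\alpha e\|^2/\sigma\le\|F(S_\alpha w)-F(S_{\alpha r}w^*)\|\le2\eta .$$
Thus $\|S_\alpha e\|$ never equals $\sigma^2/2$. It is continuous in $\alpha$ and vanishes at $\alpha=0$, so $\|e\|<\sigma^2/2$. The same inequality then gives $\|e\|\le4\eta/\sigma$.

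On the ball of radius $4\eta/\sigma$ around $S_rw^*$, the singular values of $F'$ are at least $\sigma/2$. If two critical points in the sublevel set differ by $e'$, identity (6) gives $\frac14\sigma^2\|e'\|^2\le2\eta\|e'\|^2/\sigma$. Hence $e'=0$.

*Part 3.* Take $\tau=\sigma^2/2$ and $K=\lceil40\sigma^{-9}\rceil$. Let $e=w-S_rw^*$ with $\|e\|\le\sigma^4/10$, and let $T=F'(S_rw^*)$. We have $\nabla\Phi_r(w)=2F'(w)^*(F(w)-S_r\mathbf y)$ and $F'(w)=T+2B(e,\cdot)$. By (8),
$$\|\tau\nabla\Phi_r(w)-\sigma^2T^*Te\|\le5\|e\|^2+3\varepsilon .$$
Since $\|I-\sigma^2T^*T\|\le1-\sigma^4$, the error after one step is at most
$$(1-\sigma^4/2)\|e\|+3\varepsilon .$$

Increasing $r$ by $1/K$ moves $S_rw^*$ by at most $\sigma^8/40$, and $3\varepsilon\le\sigma^8/40$. The algorithm starts at $0=S_0w^*$, so the bound $\|e\|\le\sigma^4/10$ holds before every step. At the end,
$$\|w-w^*\|\le(1-\sigma^4/2)^{K'}+6\varepsilon/\sigma^4 .$$

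By (2), $\|u\|\ge1$ and $\|v\|\ge|\beta|$. At $r=1$, the map $w\mapsto\tilde f$ thus has Lipschitz constant $\lesssim1$ on the unit ball around $w^*$. It sends $w^*$ to $|\theta|^{1/2}f$, up to a global phase. It remains to take $K'$ of order $\sigma^{-4}\log(M/\delta)$. ∎

## V. Cases where local minima exist

### A. Role of the shift

**Proposition V.1.** *Let $r=1$ and $\varepsilon=0$. For almost every $f\in\mathcal A$ and all sufficiently small $\lambda$, the function $\Phi_1$ has at least $\binom{2d}{d}^{J+1}$ local minimizers.*

*Proof.* The first sum in (1) vanishes exactly when, for each $j$,
$$\Big(\sum_mp_{j,m}z^m\Big)\Big(\sum_mq_{j,m}z^m\Big)=D_jU\cdot E_jV .$$
For almost every $f$, the right side has $2d$ simple non-zero roots. Indeed, its discriminant is polynomial in $(f,\bar f)$, and is non-zero when $D_jU$ has $d$ distinct roots in the punctured open disc. The constant terms of the factors are fixed by (2), so the first sum has exactly $\binom{2d}d^{J+1}$ zeros.

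Surround these zeros by disjoint closed balls. After minimization over $u$ and $v$, the penalty is $\lambda$ times a continuous function of the remaining variables. For small $\lambda$, the minimum over each ball is attained in its interior. ∎

For such a fixed $\lambda$, lowering $r$ from $1$ to $r_0$ reduces the number of local minima from exponentially many to one.

### B. The unmodified objective

Up to normalization, the objective of [17] is the expression (1) with a single signal $u=v=g\in\mathcal A$, with $h_j^{low},h_j^{high}\in\mathbb C^N$, and without (2). Its auxiliary wavelets are $\hat\psi_j[k]e^{\mp\varkappa a^jk/N}$ for some $\varkappa\geq0$, and $Q_j=(f\star\psi_j^{low})\overline{(f\star\psi_j^{high})}$. The variables $h$ obey a linear constraint, which holds whenever they are the auxiliary wavelet transforms of a single signal.

**Proposition V.2.** *Assume (H1) and (H2), and fix $\lambda>0$ and $\varkappa\ge0$. There is $c>0$ such that, for all large $N$ and all $f$ in a non-empty open subset of $\mathcal A$, this objective has at least $c\sqrt N$ non-global local minimizers, distinct up to a global phase.*

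These minimizers are analogous to the twisted states of coupled oscillators [18].

*Proof.* First let $f$ be the unit tone of frequency $k=\lfloor N/4\rfloor$. Each $Q_j$ is then constant, and $q=Q_0$ is bounded above and below independently of $N$. Let $\mathcal E$ be $N$ times the objective. Put $g^{low}=g\star\psi_0^{low}$, $g^{high}=g\star\psi_0^{high}$, and
$$\Delta(g)=\sqrt N\,\|g^{low}\overline{g^{high}}-q\|,\qquad\Omega=\{g:\Delta(g)\le q/2\}.$$

A trigonometric polynomial with at most $N$ terms is bounded on the continuous circle by $\sqrt N$ times its norm. For $g\in\Omega$, the function $g^{low}$ therefore has no zero on that circle. Its winding number splits $\Omega$ into relatively open and closed sets $\Omega_l$.

The function $|g\star\psi_0|^2-q$ is real. Multiplying its $m$-th coefficient by $e^{-\varkappa m/N}$ gives $g^{low}\overline{g^{high}}-q$, and pairing $m$ with $-m$ shows that this does not decrease the norm. Thus $|g\star\psi_0|^2\le3q/2$ on the circle for $g\in\Omega$, and $\Omega$ is compact. By the maximum principle, $|g^{low}|$ and $|g^{high}|$ are at most $A=e^{\varkappa/2}\sqrt{3q/2}$.

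If $\Delta(g)=q/2$, the triangle inequality now gives, for any $h$,
$$q/2\le\sqrt{\mathcal E}+2A\sqrt{\mathcal E/\lambda}+\mathcal E/\lambda .$$
So $\mathcal E\ge c_0$ there, for some $c_0\in(0,q^2/4]$ independent of $N$.

Next let $g$ be the unit tone of frequency $l$, with $l/N$ near $1/4$, and let $h$ be its exact transforms. By (H1),
$$\Delta(g)^2\le\mathcal E=N\sum_j\big(|\hat\psi_j[l]|^2-|\hat\psi_j[k]|^2\big)^2\le C(l-k)^2/N .$$
For $|l-k|\le c\sqrt N$ with $c$ small, this is less than $c_0$, and $g\in\Omega_l$.

The minimum of $\mathcal E$ over $g\in\Omega_l$ and admissible $h$ is attained, because the penalty controls $h$. It is less than $c_0$, so it is attained where $\Delta<q/2$, at a local minimizer. For $l\ne k$, it is positive by Lemma II.2.

Finally, a small change of $f$ changes $\sqrt{\mathcal E}$ by a uniformly small amount, so these strict inequalities persist. ∎

## VI. Conclusion

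With two copies of the signal and a sufficient shift, the auxiliary-wavelet objective has a single critical point for the standard wavelet families. For regular signals, gradient descent follows this point back to the unshifted problem, in polynomial time and with polynomial stability.

We have not tested Algorithm 1 numerically. Obtaining small exponents, and proving the quasi-linear complexity observed in [17], remain open.

## Appendix A. Proof of Lemma II.1

Condition (H1) is immediate. For (H2), fix $\xi,\omega_1,\omega_2$, let $\ell=\log|\varphi|$, and define
$$\Lambda(\alpha)=\int_0^1\alpha\big[\ell'(\alpha(\omega_1+\tau\xi))+\ell'(\alpha(\omega_2-\tau\xi))\big]\,d\tau .$$
For $\xi>0$,
$$\log\left|\frac{\mu_j(\omega_1+\xi)\mu_j(\omega_2)}{\mu_j(\omega_1)\mu_j(\omega_2-\xi)}\right|=\xi\big(\Lambda(a^j)-\Lambda(1)\big).$$
For $\xi=0$, the real part of $\Pi_j/(\mu_j(\omega_1)\mu_j^*(\omega_2))$ is $\Lambda(a^j)-\Lambda(1)$. In both cases, $\Pi_j=0$ implies $\Lambda(a^j)=\Lambda(1)$. It thus suffices to show that $\Lambda$ takes each value at most $J_0$ times on $(0,\infty)$. This property is invariant under dilation of the wavelet.

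For Cauchy wavelets, $\Lambda=-2c\alpha$. For Laplacian wavelets, $\Lambda=-2(\omega_1+\omega_2)\alpha^2$. Both are injective.

For Morlet wavelets, $\hat\psi(\omega)=2e^{-c-c\omega^2+c\omega}\sinh(c\omega)$. The product formula for $\sinh$ gives, for $\omega\ge0$,
$$\frac1\alpha\,\partial_\alpha\big[\alpha\ell'(\alpha\omega)\big]=-4c\omega+\frac c\alpha+\sum_{k\ge1}\frac{4c^2\pi^2k^2\omega}{(c^2\alpha^2\omega^2+\pi^2k^2)^2}.$$
This is strictly decreasing in $\alpha$. Hence $\Lambda'$ has at most one zero, and $\Lambda$ takes each value at most twice.

For Gammatone wavelets, $\ell(\omega)=-\frac\nu2\log(c^2+(\omega-1)^2)$. Since $\Lambda'(0)=2\ell'(0)\ne0$, the function $\Lambda$ is not constant. If $\xi=0$, it is rational of degree at most $4$. If $\xi>0$, the same is true of $\exp(2\xi\Lambda/\nu)$. ∎

## Appendix B. Proof of Proposition IV.1

Let $R=N/(\varsigma\delta)$. By Markov's inequality, $\|f\|\le R^2$ outside an event of probability $\delta/3$. When this bound holds, $U$ and $V$ are $A$-Lipschitz on the closed disc, with $A=R^{O(1)}$.

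The coefficients $U[0]$ and $U[d]$ are independent of each other and of the remaining ones, and their densities are at most $R^{O(1)}$. For fixed $z$, each of the events $|U(z)|\le\tau$ and $|V(z)|\le\tau$ thus has probability at most $R^{O(1)}\tau^2$.

The circles in (R1) have total length $O(N)$. Their union has an $h$-net of $O(N/h)$ points, in which the origin covers the circles of radius at most $h$. The probability that $|U|$ or $|V|$ is at most $2Ah$ at some point of the net is at most $R^{O(1)}h$. Choose $h=R^{-O(1)}$ to make this less than $\delta/3$. Outside these events, $|U|,|V|\ge Ah$ on all the circles. In particular, $|U|\ge Ah/2$ for $1-h/2\le|z|\le1$.

Let now $|z|\le1-h/2$. The complex affine map $(U[0],U[d])\mapsto(U(z),\overline{V(z)})$ has determinant $1-|z|^{2d}\ge h/2$. Hence
$$\mathbb P\big(|U(z)|+|V(z)|\le\tau\big)\le R^{O(1)}h^{-2}\tau^4 .$$
Apply this with $\tau=3Ah'$ on an $h'$-net of $O(h'^{-2})$ points of this smaller disc. The total probability is at most $R^{O(1)}(h'/h)^2$, which is less than $\delta/3$ for some $h'=R^{-O(1)}$. Outside the three exceptional events, $|U|+|V|\ge Ah'$ on this disc. This proves (R1) and (R2). ∎

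## Appendix C. Proof of Lemma IV.4

We regard polynomials in $z$ as entire functions of $\zeta=x+iy$, through $z=e^{i\zeta/N}$, and we write $y_-=\max(-y,0)$.

The polynomials $P_1,P_2$ vary slowly in relative terms, except near their zeros. We first find a point where they vary slowly and where a third given polynomial is not too small. This is in the spirit of Kovrijkine's good intervals [10]. The weight used to select the point is built from logarithms of functions with positive real part, a classical device in the theory of conjugate functions (compare [15]).

**Lemma C.1.** *For every $\delta\in(0,1)$, there is $\Gamma$ with the following property. Let $\kappa,\ell\in(0,1]$ and $M\ge2$. Let $g\neq0$ be a polynomial of degree at most $\ell N$. Let $P_1,P_2$ have degree at most $\kappa N$, with $1/M\le|P_1|,|P_2|\le M$ on the unit circle. Then there is a real $\zeta_0$ such that $|g(\zeta_0)|\ge M^{-10/\kappa}\|g\|$ and, for all $\zeta\in\mathbb C$ and $\nu=1,2$,*
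$$|g(\zeta_0+\zeta)|\le|g(\zeta_0)|\,e^{\ell y_-+7\delta|\zeta|},\qquad |P_\nu(\zeta_0+\zeta)|\le|P_\nu(\zeta_0)|\,e^{\Gamma\kappa|\zeta|}.$$

*Proof. Step 1: construction of a weight.* In $P_\nu$, replace each factor $z-z_k$ with $|z_k|<1$ by $1-\bar z_kz$. The resulting polynomial $O_\nu$ has no zero in the closed disc. On $y\ge0$, the function $\phi_\nu=\log|O_\nu|$ is harmonic, $|\phi_\nu|\le\log M$, and $\log|P_\nu|\le\phi_\nu$, with equality on the real line. Set
$$H_\nu=2-\frac{2z}{\kappa N\,O_\nu}\frac{dO_\nu}{dz}.$$
Since $\operatorname{Re}\frac z{z-z_k}\le\frac12$ when $|z|<|z_k|$, we have $\operatorname{Re}H_\nu\ge1$ for $y\ge0$. Moreover,
$$|\nabla\phi_\nu|=\tfrac\kappa2|H_\nu-2|\le\tfrac\kappa2|H_\nu|,\qquad\partial_y\phi_\nu=\tfrac\kappa2(\operatorname{Re}H_\nu-2)\ge-\tfrac\kappa2.\tag{9}$$
The gradient estimate for harmonic functions gives $|\nabla\phi_\nu|\le2(\log M)/y$. Thus $|H_\nu|\le4$ for $y\ge y_0:=2\kappa^{-1}\log M$.

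Let $\Psi=\log H_1+\log H_2$. The Schwarz–Pick inequality gives $|dH_\nu/d\zeta|\le(\operatorname{Re}H_\nu)/y$. Hence
$$\operatorname{Re}\Psi\ge0,\qquad|\operatorname{Im}\Psi|\le\pi,\qquad|\Psi'(\zeta)|\le2/y,\qquad\operatorname{Re}\Psi\le3\ \text{ for }y\ge y_0.\tag{10}$$
Define the harmonic function
$$\chi(\zeta)=\delta\int_0^{y_0}\operatorname{Re}\Psi(\zeta+i\tau)\,d\tau .$$
By (10) and the Cauchy–Riemann equations,
$$|\partial_x\chi|\le2\pi\delta,\qquad\partial_y\chi\le\delta(3-\operatorname{Re}\Psi).\tag{11}$$
Also, $\operatorname{Re}\Psi(x+i\tau)\le3+2\log(y_0/\tau)$ for $0<\tau\le y_0$. Therefore $0\le\chi\le5y_0$ on the real line.

*Step 2: choice of the point.* Let $\zeta_0$ maximize the periodic function $|g|e^{-\chi}$ on the real line. Then $|g(\zeta_0)|\ge e^{-5y_0}\|g\|=M^{-10/\kappa}\|g\|$. Translate and normalize so that $\zeta_0=0$ and $|g(0)|=1$.

On the real line, $\log|g|\le\chi-\chi(0)$. Apply the maximum principle in the disc to $g$ and to its conjugate reciprocal polynomial. This gives, in the whole plane,
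$$\log|g(x+iy)|\le\ell y_-+\chi(x+i|y|)-\chi(0).$$
Integrating (11) from $0$ to $i|y|$, and then horizontally, we obtain
$$\log|g(\zeta)|\le\ell y_-+7\delta|\zeta|-\delta\int_0^{|y|}\operatorname{Re}\Psi(i\tau)\,d\tau.\tag{12}$$
This proves the bound on $g$.

*Step 3: slow variation of $P_1$ and $P_2$.* The mean of $\log|g|$ on a circle $|\zeta|=R$ is at least $\log|g(0)|=0$. On two thirds of that circle, $|y|\ge R/2$. There, by (10), the integral in (12) is at least
$$\int_{R/4}^{R/2}\operatorname{Re}\Psi(i\tau)\,d\tau\ge\frac R4\big(\operatorname{Re}\Psi(iR)-3\big).$$
Averaging (12) therefore yields
$$0\le R+7\delta R-\frac{\delta R}6\big(\operatorname{Re}\Psi(iR)-3\big).$$
So $\operatorname{Re}\Psi(iR)\le45+6/\delta$ for every $R>0$. By (10), it follows that $|H_\nu|\le\Gamma_0:=e^{47+6/\delta}$ in the cone $|x|\le y$.

For $y\ge0$, the point $x+i(y+|x|)$ lies in this cone and has modulus at most $2|\zeta|$. By (9),
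$$\phi_\nu(x+iy)\le\phi_\nu\big(x+i(y+|x|)\big)+\tfrac\kappa2|x|\le\phi_\nu(0)+(\Gamma_0+1)\kappa|\zeta| .$$
As for $g$, we have $\log|P_\nu(x+iy)|\le\kappa y_-+\phi_\nu(x+i|y|)$ in the whole plane. The lemma follows with $\Gamma=\Gamma_0+2$. ∎

*Proof of Lemma IV.4.* By (H2), the sum $\sum_{k=1}^{J_0}\Pi_k\Pi_k^*$ is positive on the compact set
$$\{0\le\omega_1\le\omega_2,\quad 1/3\le\omega_2\le1/2,\quad 0\le\xi\le\omega_2-\omega_1\}.$$
The functions $c_j=\Pi_j^*/\sum_k\Pi_k\Pi_k^*$ are therefore holomorphic and bounded in a fixed complex neighborhood of this set. With $\omega_1=1/N$ and $\omega_2=n/N$, define
$$T(\xi,\alpha_1,\alpha_2)=\sum_{j=1}^{J_0}c_j(\xi+\alpha_1+\alpha_2,\omega_1,\omega_2)\,\Pi_j(\xi,\omega_1+\alpha_1,\omega_2-\alpha_2).$$
Then $T(\xi,0,0)=1$. There are $\eta\in(0,1/4]$ and $\Theta$, independent of $N$, such that $T$ is holomorphic and bounded by $\Theta$ near the set
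$$\operatorname{dist}(\xi,[0,d/N])\le2\eta,\qquad|\alpha_1|,|\alpha_2|\le\eta .$$
We take $\kappa\le\eta$ and $\ell=d/N+\kappa$.

Assume $\gamma\neq0$, and let $g=\frac zN\frac{d\gamma}{dz}$. Since $\gamma$ has no constant term, $\|g\|\ge\|\gamma\|/N$. By the definition of $\Pi_j$, the polynomial $W_j=D_j(\gamma P_1)\cdot E_jP_2-D_jP_1\cdot E_j(\gamma P_2)$ equals
$$\sum_{m,k,l}\Pi_j\big(\tfrac mN,\omega_1+\tfrac kN,\omega_2-\tfrac lN\big)\,g[m]P_1[k]P_2[l]\,z^{m+k+l}.$$
Multiply each coefficient $W_j[m']$ by $c_j(m'/N,\omega_1,\omega_2)$, and sum over $j$. We obtain
$$W=\sum_{m,k,l}T\big(\tfrac mN,\tfrac kN,\tfrac lN\big)\,g[m]P_1[k]P_2[l]\,z^{m+k+l},\qquad\sup_{|z|=1}|W|\le C\sqrt N\max_j\|W_j\|.\tag{13}$$

Apply Lemma C.1 with $\delta=\eta/14$, and translate so that $\zeta_0=0$. From now on, arguments refer to the variable $\zeta$. Expand
$$T=1+\sum_{(k,l)\ne(0,0)}T_{kl}(\xi)\,\alpha_1^k\alpha_2^l,\qquad|T_{kl}|\le\Theta\eta^{-k-l}.$$
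With $\partial=-i\,d/d\zeta$, this gives
$$W(0)=g(0)P_1(0)P_2(0)+\sum_{(k,l)\ne(0,0)}\Big(\sum_mT_{kl}(m/N)g[m]\Big)\,\partial^kP_1(0)\,\partial^lP_2(0).\tag{14}$$
For $k\geq1$, Cauchy's inequality on the circle of radius $k/(\Gamma\kappa)$ yields
$$|\partial^kP_\nu(0)|\le(e\Gamma\kappa)^k|P_\nu(0)| .$$

To bound the inner sum in (14), we use the Borel transform, as in Pólya's representation [4, Chapter 5]:
$$\mathcal B(\xi)=\sum_m\frac{g[m]}{\xi-m/N}.$$
Let $\xi$ lie on the curve $\mathcal C$ of points at distance $\eta$ from $[0,\ell]$. Choose $\vartheta$ of modulus one such that $\operatorname{Re}(\vartheta(\xi-\xi'))\ge\eta$ for all $\xi'\in[0,\ell]$. Then
$$\mathcal B(\xi)=\vartheta\int_0^\infty g(-i\vartheta\tau)\,e^{-\vartheta\xi\tau}\,d\tau .$$
By Lemma C.1, the integrand has modulus at most $|g(0)|e^{-\eta\tau/2}$. Thus $|\mathcal B|\le2|g(0)|/\eta$ on $\mathcal C$, and
$$\Big|\sum_mT_{kl}(m/N)g[m]\Big|=\Big|\frac1{2\pi i}\oint_{\mathcal C}T_{kl}(\xi)\mathcal B(\xi)\,d\xi\Big|\le3\Theta\eta^{-k-l-1}|g(0)| .$$

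The series in (14) is therefore bounded in modulus by
$$|g(0)P_1(0)P_2(0)|\cdot\frac{3\Theta}\eta\sum_{(k,l)\ne(0,0)}\Big(\frac{e\Gamma\kappa}\eta\Big)^{k+l}.$$
Since $\Gamma$ does not depend on $\kappa$, we can fix $\kappa$ so small that the factor after the dot is at most $1/2$. Then
$$|W(0)|\ge\tfrac12|g(0)P_1(0)P_2(0)|\ge\frac{M^{-2-10/\kappa}}{2N}\|\gamma\| .$$
Together with (13), this proves the lemma. ∎
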